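\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\var}{Var}
\newcommand{\cp}{\stackrel{P}{\rightarrow}}
\newcommand{\cd}{\stackrel{d}{\rightarrow}}

\title{Inference in Experiments with Greedily Matched Pairs\\ that Need Not Be Close}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether asymptotically exact inference on a population treatment effect is possible in a matched-pair experiment whose pairs are not close. We show that it is when pairs are formed greedily, using a distance fixed in advance, and withdrawing a polynomially small share of the sample leaves most pairs intact. We prove that this last condition holds for Euclidean distance when the covariates have a suitably regular density in dimension between $2$ and $n^{o(1)}$, where $n$ is the number of pairs. It also holds for every covariate distribution when the distance takes $n^{o(1)}$ values and ties are broken at random. In these designs we construct a variance estimator that is consistent under only moment and non-degeneracy conditions on the outcomes. It needs no smoothness of conditional means, no additional data and no change to the design. The resulting Anderson--Rubin test for the local average treatment effect is uniformly asymptotically exact, however few units comply. Finally, we show that no variance estimator converges uniformly faster than $(\log n)^{-2}$ over the second class of designs. The estimator is therefore offered as a proof that exact inference is possible, and we make no claim about its accuracy in moderate samples.
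\end{abstract}

\section{Introduction}

This paper studies population inference in matched-pair experiments when the two members of a pair may remain far apart as the sample grows. Existing asymptotically exact tests assume that covariate differences vanish, both within pairs and between neighboring pairs. This is so in Bai, Romano and Shaikh (2022) for the average treatment effect and in Bai, Guo, Shaikh and Tabord-Meehan (2023) for the local average treatment effect. With $n$ pairs and $d$ continuous covariates, however, the differences shrink like $n^{-1/d}$. Cytrynbaum (2026b) shows that once $d$ is of order $\log n$, no pairing removes their contribution to the variance, even over linear outcome models.

Without close pairs, the variance involves the covariance between the treatment effects of two partners. Partners never receive the same assignment, so their outcomes do not reveal this covariance. The usual remedy borrows it from neighboring pairs, and this fails when units in neighboring pairs are less alike than partners. We show that the covariance can nevertheless be recovered from the experiment itself. Our results concern the greedy algorithm, which repeatedly pairs the two closest remaining units and is the pairing method examined by Bruhn and McKenzie (2009). The distance must be fixed before sampling, and the pairing must have low sensitivity: withdrawing a polynomially small share of the units must change few pairs.

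We first show that the Wald estimator in such a design is asymptotically normal after scaling by a variance that retains the mismatch within pairs. Our main result, Theorem \ref{thm:var}, gives a consistent estimator of this variance. The outcomes need satisfy only moment and non-degeneracy conditions, and the distribution may change with $n$. The estimator uses units that would have been paired with a given unit had some others been absent, and extrapolates from them to the actual partner. Two parity properties of the greedy algorithm make the extrapolation possible.

Next, we verify low sensitivity in two settings. The first is Euclidean distance with a suitably regular covariate density in dimension $2\le d\le n^{o(1)}$, a range that extends far beyond $\log n$. The second is any distance with $n^{o(1)}$ values and random tie-breaking, with no restriction on the covariates. In both, the Anderson--Rubin test based on our estimator is uniformly asymptotically exact under arbitrarily weak compliance. We also show that, in the second setting, every variance estimator has worst-case error at least of order $(\log n)^{-2}$. The positive results do not cover minimum-total-distance matching or distances estimated from the sample.

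We build on the two papers first cited, and take from the second the device of working with a transformed outcome. Their pairs-of-pairs estimators are related to that of Abadie and Imbens (2008). Cytrynbaum (2026a) dispenses with smoothness for a fixed distribution but keeps close matches. The estimators of Imai (2008), Fogarty (2018) and Bai, Huang, Romano, Shaikh and Tabord-Meehan (2026) do not need close matches, but they concern the sample average effect and are conservative. Our extrapolation is modeled on estimators of the number of unseen species (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016), and our lower bound uses moment matching as in Wu and Yang (2019). Greedy matching of random points is studied under the name of stable matching by Holroyd, Pemantle, Peres and Schramm (2009). Ahlberg, Deijfen and Sfragara (2024) prove that it is robust to resampling when the costs are i.i.d.

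Section \ref{sec:setup} gives the setup. Section \ref{sec:main} contains the limit theorem, the variance estimator and the lower bound. Section \ref{sec:sens} verifies low sensitivity, and Section \ref{sec:recs} discusses implications for practice. Proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

There are $N=2n$ units. Unit $i$ has covariates $X_i$, assignment $A_i\in\{0,1\}$, potential take-up decisions $D_i(a)\in\{0,1\}$ and potential outcomes $Y_i(0),Y_i(1)$. We observe $X_i$, $A_i$, $D_i=D_i(A_i)$ and $Y_i=Y_i(D_i)$. The vectors $(Y_i(1),Y_i(0),D_i(1),D_i(0),X_i)$ are i.i.d.\ with distribution $Q$. The covariates lie in a standard Borel space. Both this space and $Q$ may depend on $n$, which we usually suppress.

Let $\pi=P\{D_i(1)>D_i(0)\}$. The parameter is the local average treatment effect of Imbens and Angrist (1994),
\[
\Delta(Q)=E[Y_i(1)-Y_i(0)\mid D_i(1)>D_i(0)].
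\]
Under perfect compliance it is the average treatment effect. Define
\[
Y_i^*(a)=Y_i(D_i(a))-\Delta(Q)D_i(a),\qquad \mu_a(X_i)=E[Y_i^*(a)\mid X_i],\qquad v_a(X_i)=\var[Y_i^*(a)\mid X_i],
\]
and $\mu=\mu_1+\mu_0$.

\begin{assumption}\label{ass:Q}
(a) $P\{D_i(1)\ge D_i(0)\}=1$ and $\pi>0$. (b) For $a\in\{0,1\}$, $Y_i^*(a)^2$ is uniformly integrable across $n$. (c) $\liminf_n E[v_1(X_i)+v_0(X_i)]>0$.
\end{assumption}

Part (a) implies $E[Y_i^*(1)-Y_i^*(0)]=0$. It allows $\pi\to0$ at any rate.

The cost of pairing $i$ with $k$ is $c_{ik}=c_n(X_i,X_k,\xi_{ik})\in[0,\infty)$. Here $c_n$ is a known nonrandom function, symmetric in its first two arguments. The tie-breakers $\xi_{ik}=\xi_{ki}$ are i.i.d.\ uniform on $(0,1)$, independent of the units, and recorded. The \emph{greedy run} on a set $S$ of units scans the two-element subsets of $S$ in increasing order of cost, and accepts a subset as a pair if both of its members are still free. We refer to the cost reached by the scan as time. Write $p_S(i)$ for the partner of $i$ and $T_S(i)$ for the cost of its pair. If $i$ is left over, $p_S(i)=\emptyset$ and $T_S(i)=\infty$. For the full sample we write $p(i)$. We use $+$ and $-$ for union and difference of sets.

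\begin{assumption}\label{ass:design}
The costs are almost surely distinct, and the pairs are those of the greedy run on the full sample. The member of each pair with $A_i=1$ is chosen by a fair coin, independently of everything else.
\end{assumption}

To measure sensitivity, keep unit 1 and withdraw each other unit $i$ independently with probability $w(X_i)$. Let $S_w$ be the set of units that remain, and put
\[
s_n(\delta)=\sup_{0\le w\le\delta}P\{p_{S_w}(1)\ne p(1)\}.
\]

\begin{assumption}\label{ass:sens}
For every $\gamma>0$, $s_n(n^{-\gamma})\to0$.
\end{assumption}

This assumption does not involve the outcomes and does not require pairs to be close. Section \ref{sec:sens} gives primitive conditions for it.

\section{Main Results}\label{sec:main}

\subsection{Limiting Distribution of the Wald Estimator}

Let
\[
\hat\Gamma_n(t)=\frac1n\sum_{i\le N}(2A_i-1)(Y_i-tD_i),\qquad \hat\pi_n=\frac1n\sum_{i\le N}(2A_i-1)D_i .
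\]
The Wald estimator is $\hat\Delta_n=\hat\Gamma_n(0)/\hat\pi_n$. Define $\nu_n^2=\sigma_n^2/\pi^2$, where
\begin{equation}\label{eq:sigma}
\sigma_n^2=E[v_1(X_i)+v_0(X_i)]+\frac12E[(\mu_1(X_i)-\mu_0(X_i))^2]+\frac1{4n}\sum_{\text{pairs }\{i,k\}}(\mu(X_i)-\mu(X_k))^2 .
\end{equation}

\begin{theorem}\label{thm:clt}
Under Assumptions \ref{ass:Q}--\ref{ass:sens}, $\sqrt n\,\hat\Gamma_n(\Delta(Q))/\sigma_n\cd N(0,1)$. If also $\liminf_n\pi>0$, then $\sqrt n(\hat\Delta_n-\Delta(Q))/\nu_n\cd N(0,1)$.
\end{theorem}

With close pairs and Lipschitz $\mu$, the last term in \eqref{eq:sigma} vanishes, and $\nu_n^2$ converges to the variance found by Bai et al.\ (2023). Here that term is random and need not vanish.

\subsection{Variance Estimation}

Let $\hat\tau_n^2(t)$ be the average over pairs of the squared within-pair difference in $Y_i-tD_i$, and let $\tau_i=Y_i^*(1)-Y_i^*(0)$. We show in the Appendix that
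\begin{equation}\label{eq:gap}
\sigma_n^2=\hat\tau_n^2(\Delta(Q))-\tfrac12\lambda_n+o_P(1),\qquad \lambda_n=\frac1N\sum_{i\le N}\tau_i\tau_{p(i)} .
\end{equation}
The task is thus to estimate $\lambda_n$. The robust (HC1) variance estimator with pair fixed effects in effect replaces it by zero.

\begin{remark}
The pairs-of-pairs estimator can also be inconsistent under our assumptions, however the pairs are grouped. Take perfect compliance, $X_i$ uniform on $N$ cells, and $c_{ik}=I\{X_i\ne X_k\}+\xi_{ik}$. Let $Y_i(1)$ be a sign attached to the cell and $Y_i(0)$ an independent fair sign. Draw the cell signs at random. Then $\lambda_n$ is asymptotically the share of units paired within their cell, $(1+e^{-2})/2>0.56$. Its pairs-of-pairs estimate is asymptotically $4/N$ times the number of pairs of pairs whose two treated units share a cell. A cell with $k$ units contributes at most $(k/3)I\{k\ge3\}$ of these. The estimate is therefore at most $\frac43(1-2/e)+o_P(1)$, and $\frac43(1-2/e)<0.36$.
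\end{remark}

Our construction uses two definitions. A unit $l\notin S$ is \emph{drawn to} $i$ in $S$ if $p_{S+l}(l)=i$. A nonempty set $W\subseteq S-i$ is a \emph{suitor set} for $i$ in $S$ if each of its members is drawn to $i$ in $S-W$. In words, each member would be the partner of $i$ if the other members were absent. The \emph{last member} of $W$ is the one with the largest $c_{il}$, and this cost is the \emph{horizon} of $W$.

For $J\ge1$, let $\psi_J(y)=\sum_m a_my^m$ be the odd polynomial of degree less than $2J$ that minimizes
\[
\int_0^\infty(1-\psi(y))^2e^{-y/3}\,dy .
\]
Call the minimum $\epsilon_J^2$, and let $K_J=(4J+1)!\,(1+\sum_m|a_m|)$. Polynomials are dense in $L^2(\mathbf R,e^{-|y|/3}dy)$, because this measure has an exponential moment. Taking odd parts of approximations to the sign function shows that $\epsilon_J\to0$.

The estimator has tuning parameters $(J,\beta,\delta,b)$. It is computed after the experiment, as follows.
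\begin{enumerate}[1.]
\item Label each unit independently as \emph{reserve} with probability $\delta$, \emph{marked} with probability $\beta$, and plain otherwise. Let $R$ be the set of reserve units, $r=|R|$, and $B$ the set of all other units.
\item For $i\in B$, let the \emph{cutoff} $\kappa_i(B)$ be the smallest horizon of a suitor set for $i$ in $B$ whose members are all marked. It is $\infty$ if there is no such set.
\item Call $l\in R$ a \emph{candidate} for $i$ if $l$ is drawn to $i$ in $B$ and $c_{il}<\kappa_i(B)$. In that case write $i(l)=i$, and let $j_l$ be the number of candidates for $i$ with cost below $c_{il}$. With $(j)_m=j(j-1)\cdots(j-m+1)$, set
\[
\omega_l=\sum_m a_m\Big(\frac{\beta r}{\delta}\Big)^m\frac{(j_l)_m}{(r-1)_m}.
\]
\item Let $[y]_b$ be $y$ clipped to $[-b,b]$, and $Z_i(t)=2(2A_i-1)[Y_i-tD_i]_b$. Set
\[
\hat\lambda_n(t)=\frac1r\sum_{\text{candidates }l}\omega_l\,I\{i(l)\ne p(l)\}\,Z_l(t)Z_{i(l)}(t),
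\]
or $\hat\lambda_n(t)=0$ if $r\le2J$.
\end{enumerate}
The variance estimators are
\[
\hat\sigma_n^2(t)=\max\{\hat\tau_n^2(t)-\tfrac12\hat\lambda_n(t),\,1/n\},\qquad \hat\nu_n^2=\hat\sigma_n^2(\hat\Delta_n)/\hat\pi_n^2 .
\]

The idea is as follows. A reserve unit drawn to $i$ is distributed almost like a partner of $i$. Usually it is the partner of $i$, and is then of no use. The power $m$ in $\omega_l$ counts sets of $m+1$ candidates with last member $l$. The last member of a suitor set of \emph{even} size is never the partner (Lemma \ref{lem:suitor}), so odd powers put almost no weight on partners. Yet the conditional mean of $\omega_l$ is a value of $\psi_J$, and so is typically close to one. The cutoff gives the argument of $\psi_J$ the exponential tail that polynomial approximation requires (Lemma \ref{lem:count}). A second parity argument shows that the cutoff excludes few units (Lemma \ref{lem:loss}). None of these three lemmas uses any property of the costs or of the covariate distribution beyond the absence of ties.

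\begin{assumption}\label{ass:tune}
The tuning parameters depend on $n$ in such a way that $b\to\infty$, $0<2\delta\le\beta\le1/2$, and
\[
b^2\Big(\beta+\frac{\epsilon_J}{\beta}+\frac{K_Js_n(\delta)}{\beta}+\frac{K_J}{\delta^{2J}\sqrt n}\Big)\to0 .
\]
\end{assumption}

Under Assumption \ref{ass:sens} such a choice always exists: take $\beta=\epsilon_J^{1/2}$, $b=\epsilon_J^{-1/8}$ and $\delta=n^{-1/(8J)}$, and let $J\to\infty$ slowly enough. Remark \ref{rem:tune} gives an explicit sequence.

\begin{theorem}\label{thm:var}
Under Assumptions \ref{ass:Q}--\ref{ass:sens} and \ref{ass:tune}, $\hat\sigma_n^2(\Delta(Q))/\sigma_n^2\cp1$. If also $\liminf_n\pi>0$, then $\hat\nu_n^2/\nu_n^2\cp1$.
\end{theorem}

Theorems \ref{thm:clt} and \ref{thm:var} together give the following.

\begin{corollary}\label{cor:test}
Under Assumptions \ref{ass:Q}--\ref{ass:sens} and \ref{ass:tune},
\[
\sqrt n\,\hat\Gamma_n(\Delta(Q))/\hat\sigma_n(\Delta(Q))\cd N(0,1).
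\]
If also $\liminf_n\pi>0$, then $\sqrt n(\hat\Delta_n-\Delta(Q))/\hat\nu_n\cd N(0,1)$.
\end{corollary}

The first statistic yields a test of $\Delta(Q)=\Delta_0$ in the manner of Anderson and Rubin (1949): reject when $\sqrt n|\hat\Gamma_n(\Delta_0)|>z_{1-\alpha/2}\hat\sigma_n(\Delta_0)$. The second yields a confidence interval asymptotically equivalent to the Wald interval with $\nu_n$ known.

\subsection{A Lower Bound on the Rate of Convergence}

Theorem \ref{thm:var} gives no rate. The next result shows that a polynomial rate is out of reach for any estimator. Let $\mathbf Q_0$ be the set of distributions with perfect compliance, discrete $X_i\in[0,1]$, $Y_i(1)\in\{-1,1\}$, and $Y_i(0)$ a fair sign independent of $(X_i,Y_i(1))$.

\begin{theorem}\label{thm:lower}
Suppose pairs are formed from the covariates and independent randomization, so that at most one unit with each covariate value has a partner with a different value. Suppose treatment is assigned by independent fair coins within pairs. Then
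\[
\liminf_{n\to\infty}\ \inf_{\tilde\nu_n^2}\ \sup_{Q\in\mathbf Q_0}P\Big\{|\tilde\nu_n^2-\nu_n^2|\ge\frac1{50\log^2n}\Big\}\ge\frac12,
\]
where the infimum is over all, possibly randomized, estimators.
\end{theorem}

The theorem applies to greedy matching with $c_{ik}=I\{X_i\ne X_k\}+\xi_{ik}$. For that design our estimator is uniformly consistent on $\mathbf Q_0$, by the results of the next section. The theorem also applies to minimum-total-distance matching with the distance $I\{X_i\ne X_k\}$.

\section{Sensitivity of Greedy Matching}\label{sec:sens}

We now verify Assumption \ref{ass:sens}. Let $L_n\ge2$ and $e_n\ge0$, and consider two settings.
\begin{enumerate}[(I)]
\item \emph{Euclidean distance.} $X_i\in\mathbf R^d$ with $2\le d\le L_n$, $c_{ik}=\|X_i-X_k\|$, and $P\{\|X_i\|>L_n\}\le e_n$. The covariates have a density within $L^1$ distance $e_n$ of a continuously differentiable density $f$ with $\sup f\le L_n^d$ and $\int\|\nabla f\|\le L_n$.
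\item \emph{Discrete distance.} $c_{ik}=\rho_n(X_i,X_k)+\xi_{ik}$, where $\rho_n$ is symmetric with values in $\{0,1,\dots,\lfloor L_n\rfloor-1\}$. The covariate distribution is arbitrary.
\end{enumerate}

\begin{theorem}\label{thm:sens}
There is a universal constant $C$ such that, in either setting, for $0<\delta<1/4$ and $1/N\le\varepsilon\le1$,
\[
s_n(\delta)\le C\big(\varepsilon+e_n+\delta^{1/4}L_n^4\,\varepsilon^{-2}\log N\big).
\]
In particular, Assumption \ref{ass:sens} holds if $L_n=n^{o(1)}$ and $e_n\to0$.
\end{theorem}

With such $L_n$ and $e_n$, setting (I) includes every fixed density in a fixed dimension $d\ge2$. It also includes standard normal covariates in any dimension $2\le d\le n^{o(1)}$. A Mahalanobis distance with a prespecified matrix is Euclidean after a linear change of variables. Since only the order of the costs matters, setting (II) includes any distance rounded to $n^{o(1)}$ levels.

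\begin{corollary}\label{cor:unif}
Fix $L_n=n^{o(1)}$, $e_n\to0$, constants $C_0,c_0>0$, and a design satisfying Assumption \ref{ass:design} with the costs of (I) or (II). Let $\mathbf Q_n$ contain all $Q$ allowed in that setting that satisfy Assumption \ref{ass:Q}(a), $E|Y_i^*(a)|^3\le C_0$ for $a\in\{0,1\}$, and $E[v_1(X_i)+v_0(X_i)]\ge c_0$. There are tuning parameters, depending only on the sequences $L_n$ and $e_n$, such that
\[
\sup_{Q\in\mathbf Q_n}\Big|P\big\{\sqrt n|\hat\Gamma_n(\Delta(Q))|>z_{1-\alpha/2}\hat\sigma_n(\Delta(Q))\big\}-\alpha\Big|\to0 .
\]
\end{corollary}

Indeed, the bound in Theorem \ref{thm:sens} is the same throughout $\mathbf Q_n$. Corollary \ref{cor:test} therefore applies, with common tuning parameters, along every sequence $Q_n\in\mathbf Q_n$.

\begin{remark}\label{rem:tune}
Suppose $L_n$ is at most a power of $\log n$ and $e_n\le1/\log n$. For $\delta=\exp(-\sqrt{\log n})$, Theorem \ref{thm:sens} gives $s_n(\delta)=O(1/\log n)$. Assumption \ref{ass:tune} then holds for large $n$ with $\beta=\epsilon_J^{1/2}$, $b=\epsilon_J^{-1/8}$, and $J$ the largest integer with $K_J/\epsilon_J\le\log\log n$.
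\end{remark}

\section{Implications for Empirical Practice}\label{sec:recs}

For the greedy designs of Section \ref{sec:sens}, matching on many covariates does not invalidate the normal approximation. It changes the variance, and the usual variance estimators need not be consistent for the new one. The experiment nevertheless contains enough information to estimate that variance, with no model for the outcomes.

Our estimator has large weights and its tuning parameters move very slowly. We have not studied it in simulations, and do not recommend it for routine use in its present form. Theorem \ref{thm:lower} shows that slow convergence cannot in general be avoided. A researcher who needs a standard error with guaranteed polynomial accuracy must bring something more, such as smoothness with close matches, outside information, or a different design.

Several questions remain open. We have not determined the optimal rate. We do not know whether Theorem \ref{thm:var} has an analogue for minimum-total-distance matching, where our parity arguments do not apply. Distances scaled by the sample covariance matrix are not covered. Nor is sorting on a scalar, where withdrawing one unit shifts all later pairs.

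\appendix
\section{Proofs of Main Results}

Throughout, $C$ denotes a universal constant whose value may change. The lemmas are stated and proved in Section \ref{sec:aux}.

\subsection{Proof of Theorem \ref{thm:clt} and of \eqref{eq:gap}}

\emph{Step 1: decomposition.} Let $g_i=(Y_i^*(1)+Y_i^*(0))/2$. In the pair $\{i,k\}$, the treated-minus-control difference in $Y-\Delta(Q)D$ is
\begin{equation}\label{eq:diff}
(\tau_i+\tau_k)/2+(2A_i-1)(g_i-g_k).
\end{equation}
Hence $\sqrt n\,\hat\Gamma_n(\Delta(Q))=U_n+U_n'$, where
\[
U_n=\frac1{2\sqrt n}\sum_{i\le N}\tau_i,\qquad U_n'=\frac1{\sqrt n}\sum_{\text{pairs}}(2A_i-1)(g_i-g_k).
\]
For a set $S$ of units, let $V(S)=n^{-1}\sum(g_i-g_k)^2$, summed over the pairs of the run on $S$. Let $V_n$ be its value on the full sample. By Assumption \ref{ass:Q}(b), $V_n=O_P(1)$, and the maxima over $i$ of $\tau_i^2$, $g_i^2$, $\mu(X_i)^2$ and $\var[g_i\mid X_i]$ are $o_P(n)$.

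Write $g_i=\mu(X_i)/2+\tilde g_i$ and expand $V_n$. Given the covariates and tie-breakers, the cross terms have mean zero and variance $o_P(1)$. The law of large numbers for uniformly integrable arrays gives $n^{-1}\sum_i\tilde g_i^2=2E\tilde g_i^2+o_P(1)$. Since $\frac12\var[\tau_i\mid X_i]+2\var[g_i\mid X_i]=v_1(X_i)+v_0(X_i)$, we obtain
\begin{equation}\label{eq:sV}
\sigma_n^2=\tfrac12E\tau_i^2+V_n+o_P(1).
\end{equation}
Now square \eqref{eq:diff} and average over pairs. Over the coin flips, the cross term has mean zero and variance at most $4V_n\max_i\tau_i^2/n=o_P(1)$. So $\hat\tau_n^2(\Delta(Q))=\frac12E\tau_i^2+\frac12\lambda_n+V_n+o_P(1)$, which proves \eqref{eq:gap}.

\emph{Step 2: $U_n$ and $V_n$ are asymptotically independent.} Suppose $S$ arises by withdrawing units independently, each with a probability at most $n^{-1/3}$ that depends on its own data. Given the covariates and tie-breakers, this is a withdrawal of the kind that defines $s_n$. The expected share of units that are withdrawn or change partner therefore tends to zero. Also, $|V(S)-V_n|$ is at most $C/n$ times the sum of $g_i^2$ over these units. By uniform integrability, $V(S)-V_n\cp0$.

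Fix $M>0$ and $\theta\in\mathbf R$, and let $h_i=[\tau_i]_M-E[\tau_i]_M$. Form $S^\theta$ and $S^0$ by retaining unit $i$ with probabilities
\[
\frac{1+\theta h_i/\sqrt N}{1+2M|\theta|/\sqrt N}\qquad\text{and}\qquad\frac1{1+2M|\theta|/\sqrt N},
\]
respectively. The two sets have the same distribution of sizes. Given its size, $S^0$ is an i.i.d.\ sample from $Q$, and $S^\theta$ is an i.i.d.\ sample from $(1+\theta h/\sqrt N)\,dQ$. So for bounded Lipschitz $G$,
\[
E\,G(V(S^\theta))=E\Big[G(V(S^0))\prod_{i\in S^0}(1+\theta h_i/\sqrt N)\Big].
\]
Let $\bar h_n=N^{-1/2}\sum_{i\le N}h_i$. The product and $\exp(\theta\bar h_n-\theta^2Eh_i^2/2)$ are both bounded in $L^2$, and they differ by $o_P(1)$. Hence
\[
E\,G(V_n)=E\big[G(V_n)\exp(\theta\bar h_n-\theta^2Eh_i^2/2)\big]+o(1).
\]
This holds for all $\theta$ and $G$. In every subsequential limit in law of $(\bar h_n,V_n)$, the first coordinate is therefore normal and independent of the second. By Assumption \ref{ass:Q}(a)--(b), $\sup_nE(U_n-\bar h_n/\sqrt2)^2\to0$ as $M\to\infty$. The same is thus true of $(U_n,V_n)$.

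\emph{Step 3: conclusion.} Given everything but the coins, $U_n'$ has characteristic function $\exp(-t^2V_n/2)+o_P(1)$, since $\max_ig_i^2=o_P(n)$. Every subsequence therefore has a further subsequence along which $E\tau_i^2/2\to u$ and
\[
(U_n+U_n',\ \sigma_n^2)\cd(\sqrt u\,\zeta_1+\sqrt V\zeta_2,\ u+V).
\]
Here $\zeta_1,\zeta_2,V$ are independent and $\zeta_1,\zeta_2$ are standard normal. By \eqref{eq:sigma} and Assumption \ref{ass:Q}(c), $u+V$ is bounded away from zero. Conditioning on $V$ gives the first claim. The decomposition of Step 1, applied to $D_i$, gives $\hat\pi_n-\pi=O_P(n^{-1/2})$. The second claim follows because $\hat\Delta_n-\Delta(Q)=\hat\Gamma_n(\Delta(Q))/\hat\pi_n$. \qed

\subsection{Proof of Theorem \ref{thm:var}}

Since $\sigma_n^2$ is bounded away from zero, by \eqref{eq:gap} the first claim reduces to $\hat\lambda_n(\Delta(Q))-\lambda_n\cp0$. Let $\bar\tau_i=[Y_i^*(1)]_b-[Y_i^*(0)]_b$, so that $|\bar\tau_i|\le2b$, and set $\bar\tau_\emptyset=0$. By the Cauchy--Schwarz inequality, uniform integrability and $b\to\infty$,
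\[
\bar\lambda_n:=\frac1N\sum_i\bar\tau_i\bar\tau_{p(i)}=\lambda_n+o_P(1).
\]
We compare both $\hat\lambda_n(\Delta(Q))$ and $\bar\lambda_n$ with
\[
\tilde\lambda_n=\frac1r\sum_{\text{candidates }l}\omega_l\bar\tau_l\bar\tau_{i(l)} .
\]

Let $\mathcal B$ be generated by all the labels, the data of the units in $B$, and the tie-breakers within $B$. The \emph{record} of a reserve unit consists of its data and its tie-breakers with $B$. Given $\mathcal B$, the records are i.i.d., and a unit's record determines for whom it is a candidate. For a generic reserve unit $l$, let
\[
H_i(t)=P\{l\text{ is a candidate for }i,\ c_{il}\le t\mid\mathcal B\},\qquad q_i=H_i(\infty),\qquad \Lambda=\beta r/\delta .
\]
As there are no ties, $H_i$ is almost surely continuous. Let $n_i$ be the number of candidates for $i$. For $i\notin B$ set $n_i=q_i=0$.

\emph{Step 1: tail bounds.} By Lemma \ref{lem:count}(a), $E[\binom rmq_i^m]=E\binom{n_i}m\le(\delta/\beta)^m$. Therefore
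\begin{equation}\label{eq:mgf}
E\Big(1+\frac{\beta q_i}{2\delta}\Big)^r\le\sum_{m\ge0}2^{-m}=2 .
\end{equation}
Let $\mathcal G\in\mathcal B$ be the event that $\delta N/2\le r\le N/2$ and $\max_iq_i\le2\delta/\beta$. For large $n$, Assumption \ref{ass:tune} implies $\delta\ge n^{-1/4}$ and $J\le\log n$. By \eqref{eq:mgf},
\[
P\{r\ge\delta N/2,\ \max_iq_i>2\delta/\beta\}\le2N2^{-\delta N/2},
\]
so $P(\mathcal G)\to1$. Since $1+x\ge2^x$ on $[0,1]$, \eqref{eq:mgf} also gives
\begin{equation}\label{eq:tail}
P(\mathcal G\cap\{\Lambda q_i>y\})\le2\cdot2^{-y/2}\le2e^{-y/3}.
\end{equation}

On $\mathcal G$ and for large $n$, $r^m/(r-1)_m\le2$ for all $m<2J$, so
\begin{equation}\label{eq:om}
|\omega_l|\le2\sum_m|a_m|(\beta/\delta)^m(j_l)_m .
\end{equation}
The sum of $|\omega_l|$ over the candidates for $i$ is thus at most $\bar\omega_i=2\delta^{1-2J}n_i^{2J}\sum_m|a_m|$. From $P\{n_i\ge m\}\le E\binom{n_i}m\le2^{-m}$ we get $En_i^k\le2^kk!$. Consequently
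\begin{equation}\label{eq:second}
E\Big[I_{\mathcal G}\,r^{-2}\sum_in_i\bar\omega_i^2\Big]\le CK_J^2\delta^{-4J}/n=o(b^{-4}).
\end{equation}

\emph{Step 2: from $\hat\lambda_n$ to $\tilde\lambda_n$.} Condition on everything but the coins. Then $Z_i(\Delta(Q))$ has mean $\bar\tau_i$, and units in different pairs are independent. So the mean of $\hat\lambda_n(\Delta(Q))$ is $\tilde\lambda_n$ with the terms $i(l)=p(l)$ omitted. A unit $i\in B$ appears in terms of total absolute weight at most $\bar\omega_i$, and a reserve unit appears in at most one term. By the Efron--Stein inequality, the conditional variance on $\mathcal G$ is at most $Cb^4r^{-2}\sum_i\bar\omega_i^2$. This is $o_P(1)$ by \eqref{eq:second}.

Next, $(j_l)_m$ is $m!$ times the number of sets of $m+1$ candidates for $i(l)$ with last member $l$. Only odd $m$ occur, so \eqref{eq:om} and Lemma \ref{lem:count}(b) apply. The expected absolute value of the omitted terms on $\mathcal G$ is at most
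\[
\frac{Cb^2}{\delta N}\sum_m|a_m|\,m!\Big(\frac\beta\delta\Big)^m\Big(\frac\delta\beta\Big)^{m+1}Ns_n(\delta)\le\frac{Cb^2K_Js_n(\delta)}\beta\to0 .
\]
Hence $\hat\lambda_n(\Delta(Q))=\tilde\lambda_n+o_P(1)$.

\emph{Step 3: concentration of $\tilde\lambda_n$.} On $\mathcal G$, treating one candidate for $i$ as a non-candidate changes $\tilde\lambda_n$ by at most $8b^2\bar\omega_i/r$. The Efron--Stein inequality, applied to the records, gives $\var[\tilde\lambda_n\mid\mathcal B]\le Cb^4r^{-2}\sum_in_i\bar\omega_i^2$ on $\mathcal G$. By \eqref{eq:second}, $\tilde\lambda_n=E[\tilde\lambda_n\mid\mathcal B]+o_P(1)$.

\emph{Step 4: bias.} Given $\mathcal B$ and the record of a candidate $l$ for $i$, the count $j_l$ is binomial with parameters $r-1$ and $H_i(c_{il})$. The mean of $\omega_l$ is then $\psi_J(\Lambda H_i(c_{il}))$. Thus
\[
E[\tilde\lambda_n\mid\mathcal B]=\sum_{i\in B}E\big[I\{l\text{ is a candidate for }i\}\,\psi_J(\Lambda H_i(c_{il}))\,\bar\tau_l\bar\tau_i\mid\mathcal B\big].
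\]
Let $\lambda_n^B=E[\bar\tau_l\bar\tau_{p_{B+l}(l)}\mid\mathcal B]$. The substitution $y=\Lambda H_i(t)$ shows that $|E[\tilde\lambda_n\mid\mathcal B]-\lambda_n^B|$ is at most
\[
\frac{4b^2}\Lambda\sum_{i\in B}\int_0^{\Lambda q_i}|\psi_J(y)-1|\,dy+4b^2P\{l\text{ is drawn to some unit but is not a candidate}\mid\mathcal B\}.
\]
On $\mathcal G$, $\Lambda\ge\beta N/2$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the first term has expectation on $\mathcal G$ at most $Cb^2\epsilon_J/\beta$. Given the set $B$, its units are marked independently with probability $\beta/(1-\delta)$. By Lemma \ref{lem:loss}, the second term has expectation on $\mathcal G$ at most $Cb^2\beta$. Both bounds tend to zero.

\emph{Step 5: from $\lambda_n^B$ to $\bar\lambda_n$.} The records are conditionally i.i.d., so
\[
\lambda_n^B=\frac1r\sum_{l\in R}\bar\tau_l\bar\tau_{p_{B+l}(l)}+O_P(b^2/\sqrt{\delta N}).
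\]
The expected number of $l\in R$ with $p_{B+l}(l)\ne p(l)$ is at most $N\delta s_n(\delta)$. Replacing $p_{B+l}(l)$ by $p(l)$ therefore costs $O_P(b^2s_n(\delta))$. Given the data and $r$, the set $R$ is a simple random sample, so the resulting average is $\bar\lambda_n+O_P(b^2/\sqrt{\delta N})$. All these errors vanish by Assumption \ref{ass:tune}. This proves the first claim.

\emph{Step 6: estimated $\Delta(Q)$.} If $\liminf_n\pi>0$, then $\hat\pi_n/\pi\cp1$ and $\hat\Delta_n-\Delta(Q)=O_P(n^{-1/2})$. The function $\hat\tau_n(t)$ is 1-Lipschitz, and $\hat\tau_n(\Delta(Q))=O_P(1)$. The function $\hat\lambda_n(t)$ is Lipschitz with constant $8br^{-1}\sum_l|\omega_l|$. By \eqref{eq:om} and Lemma \ref{lem:count}(a), this constant is $O_P(bK_J/\beta)=o_P(\sqrt n)$. Hence $\hat\sigma_n^2(\hat\Delta_n)-\hat\sigma_n^2(\Delta(Q))\cp0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Two priors.} Let $K=\lceil\log N\rceil$. By Markov's polynomial inequality, every polynomial $q$ of degree at most $K$ satisfies $|q'(0)|\le2K^2\sup_{[0,1]}|q|$. So in $C[0,1]$ the function $y$ is at distance at least $1/(2K^2)$ from the span of $y^2,\dots,y^K$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\chi=\chi_+-\chi_-$ of total variation one with
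\[
\int y\,d\chi\ge\frac1{2K^2},\qquad\int y^m\,d\chi=0\quad(2\le m\le K).
\]
Removing any atom at zero and renormalizing, we may take $\chi$ to live on $(0,1]$. Let $c=1/\int e^y\,d|\chi|\in[1/e,1]$.

Under prior $\pm$, generate \emph{pure} cells whose weights $y$ form a Poisson process with intensity $2Nc\,e^yy^{-1}\chi_\pm(dy)$. Independently, generate \emph{mixed} cells with intensity $2Nc\,e^yy^{-1}\chi_\mp(dy)$. Give each cell an independent uniform covariate value. Under $Q$, a cell is chosen with probability proportional to its weight. In a pure cell, $Y_i(1)$ equals a fair sign drawn once for the cell. In a mixed cell, it is a fair sign drawn anew for each unit. The total weight has mean $2N$ and variance at most $2N$.

Draw a pool containing a Poisson$(y)$ number of units from each cell of weight $y$. Its size is $2N+O_P(\sqrt N)$. Outside an event of vanishing probability, the experimental sample can be realized as a uniformly random $N$-subset of the pool.

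\emph{The priors are indistinguishable.} Consider the list giving the covariate value and pool count of each occupied cell, together with its type if the count is at least three. The experimental data can be simulated from this list by a rule common to both priors. The reason is that a cell with count at most two contains at most one treated unit, whose outcome is an independent fair sign whatever the type.

The list is a Poisson process. Pure cells with count $m$ have total intensity $2Nc\int y^{m-1}d\chi_\pm/m!$, and mixed cells have the same with $\chi_\mp$. The intensities of the list thus agree under the two priors for all counts up to $K+1$. They differ in total by at most $4N\sum_{m>K+1}1/m!\to0$. The total variation distance between the two laws of the data therefore tends to zero.

\emph{The variances are separated.} Let $M_n$ be the number of pairs lying within a pure cell. Under either prior, $\Delta(Q)=O_P(n^{-1/2})$. Expanding the square in \eqref{eq:sigma} gives
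\[
\nu_n^2=2-\frac1N\sum_{\text{pairs}}\mu(X_i)\mu(X_k)+O_P(n^{-1/2})=2-\frac{M_n}N+O_P(n^{-1/2}).
\]
The second equality holds because each cell contributes to at most one pair across cells, and the cell signs are independent.

A cell with $k$ sampled units contains $\lfloor k/2\rfloor$ pairs. If instead we retain each unit of the pool independently with probability $1/2$, the two samples can be coupled to differ in $O_P(\sqrt N)$ units. The count then becomes a sum over a Poisson process, with variance $O(N)$. Writing $\gamma_m=E\lfloor\mathrm{Bin}(m,1/2)/2\rfloor$, we find under prior $\pm$ that
\[
\frac{M_n}N=2c\sum_{m\ge2}\frac{\gamma_m}{m!}\int y^{m-1}d\chi_\pm+O_P(n^{-1/2}).
\]
Since $\gamma_2=1/4$ and $\gamma_m\le m$, the two centers differ by at least $(1-o(1))/(8e\log^2n)$, and $8e<25$. Consider the test that picks the prior whose center for $\nu_n^2$ is nearer to $\tilde\nu_n^2$. Outside an event of vanishing probability, it is correct whenever $|\tilde\nu_n^2-\nu_n^2|<1/(50\log^2n)$. No test has average error probability below $1/2-o(1)$, and the claim follows. \qed

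\subsection{Proof of Theorem \ref{thm:sens}}

Write $L=L_n$, fix $w\le\delta$, and put $\eta=\sqrt\delta<1/2$. Let $S_0=\{2,\dots,N\}$ and $S_1=S_w-1$. For $S\in\{S_0,S_1\}$, given $|S|$ the covariates in $S$ are i.i.d.\ from some law $P_S$. The law of $X_1$ is at most $2P_S$, and $P_S$ is at most twice the law of $X_1$. Also $E[1/(|S|+1)]\le2/N$.

\emph{Step 1: reduction to narrow margins.} Let $F:[0,\infty]\to[0,1]$ be continuous and nondecreasing. Let $\mathcal N(S)$ be the event that unit 1 is drawn in $S$ to some $u$ with $F(T_S(u))-F(c_{1u})\le\eta$. We claim that
\begin{equation}\label{eq:crit}
P\{p_{S_w}(1)\ne p(1)\}\le P(\mathcal N(S_0))+P(\mathcal N(S_1))+16\delta^{1/4}.
\end{equation}
Integrating Lemma \ref{lem:basic}(c) against $dF$ gives
\[
\sum_{u\in S_1}|F(T_{S_0}(u))-F(T_{S_1}(u))|\le|S_0-S_1|.
\]
Let $\mathcal U$ consist of the withdrawn units and those for which the summand exceeds $\eta$. Then $E|\mathcal U|\le2\delta N/\eta$.

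Suppose the two partners of unit 1 differ. Let $u$ be the cheaper one, counting no partner as infinitely costly, and let $S$ be the set in which unit 1 is drawn to $u$. By Lemma \ref{lem:basic}(a), in the other set $u$ is either absent or matched before time $c_{1u}$. So either $\mathcal N(S)$ occurs or $u\in\mathcal U$. The set $\mathcal U$ does not depend on unit 1. By the Cauchy--Schwarz inequality and Lemma \ref{lem:cell}, unit 1 is drawn in $S$ to a member of $\mathcal U$ with probability at most $2(E|\mathcal U|\cdot8/N)^{1/2}\le8\delta^{1/4}$. This proves \eqref{eq:crit}.

\emph{Step 2: setting (I).} Let
\[
t_0=\frac{(\varepsilon/N)^{1/d}}{2L},\qquad t_1=6L(\varepsilon N)^{-1/d},\qquad F(t)=\min\{t/(2t_1),1\}.
\]
Then $t_1\le6L$ and $1<t_1/t_0\le12L^2/\varepsilon$. On $\mathcal N(S)$, one of three things happens.

First, $c_{1u}<t_0$. This has probability at most $NL^d(2t_0)^d+e_n=\varepsilon+e_n$.

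Second, $c_{1u}>t_1$. At the cost of a factor two, take $X_1\sim P_S$, so that the units of $S+1$ are exchangeable. Units still free at time $t_1$ are more than $t_1$ apart. The ball of radius $L$ contains at most one of them if $t_1>2L$, and at most $(1+2L/t_1)^d\le(4L/t_1)^d$ otherwise. In both cases it contains at most $\varepsilon N$. The probability is thus at most $4\varepsilon+4e_n$.

Third, $t_0\le c_{1u}\le t_1$ and $T_S(u)-c_{1u}\le2t_1\eta$. The greedy rule ensures $\|X_u-X_v\|\ge\min\{T_S(u),T_S(v)\}$ for distinct $u,v\in S$. By Lemmas \ref{lem:basic}(a) and \ref{lem:shell}, applied conditionally on $S$, the probability is at most
\[
e_n+8t_1\eta\,(d/t_0+L)(1+\log(t_1/t_0))\le e_n+C\eta L^4\varepsilon^{-2}.
\]

\emph{Step 3: setting (II).} We may take $L$ to be an integer. Let $K=2\log N$. For $j\in\{0,\dots,L-1\}$ and $x\in(0,1]$, set
\[
F(j+x)=\frac{jK+\max\{K+\log x,0\}}{LK},
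\]
with $F(0)=0$ and $F=1$ beyond $L$. Fix $u\in S$ and condition on everything except $\xi_{1u}$. By Lemma \ref{lem:basic}(a), unit 1 is drawn to $u$ exactly when $\xi_{1u}<x_u$, for some $x_u\in[0,1]$. If $x_u>0$, then $\rho_n(X_1,X_u)+x_u\le T_S(u)$. The margin $F(T_S(u))-F(c_{1u})$ therefore exceeds $\eta$ whenever $N^{-2}<\xi_{1u}<x_ue^{-\eta LK}$. So $u$ contributes at most $N^{-2}+\eta LKx_u$ to the conditional probability of $\mathcal N(S)$. Since $E\sum_ux_u\le1$, we get $P(\mathcal N(S))\le1/N+2\eta L\log N$.

In either setting, substitution into \eqref{eq:crit} completes the proof. \qed

\subsection{Auxiliary Results}\label{sec:aux}

All costs below are distinct. The first lemma collects standard properties of greedy matching.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\rm(a)]
\item For $l\notin S$, $p_{S+l}(l)$ is the cheapest $u\in S$ with $c_{lu}<T_S(u)$, if there is one. Equivalently, $l$ is drawn to $i$ in $S$ if and only if
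\begin{equation}\label{eq:drawn}
c_{li}<T_S(i)\quad\text{and}\quad c_{lu}>\min\{T_S(u),c_{li}\}\ \text{ for all }u\in S-i .
\end{equation}
\item Deleting both members of a pair leaves the other pairs unchanged.
\item If $S'\subseteq S$, then at every time the sets of free units in the two runs differ in at most $|S-S'|$ units.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the runs on $S$ and $S+l$ agree until $l$ is matched. For (b), induction along the scan shows that the other units face the same decisions. For (c), it suffices to delete one unit. Suppose the free sets are $S''$ and $S''+v$. The next decision differs only if $v$ is paired with some $u\in S''$. The free sets then become $S''$ and $S''-u$, which again differ in one unit.
\end{proof}

\begin{lemma}\label{lem:suitor}
Let $W$ and $W'$ be suitor sets for $i$ in $S$.
\begin{enumerate}[\rm(a)]
\item $W+W'$ is a suitor set for $i$ in $S$. Hence $W-W'$, if nonempty, is a suitor set for $i$ in $S-W'$.
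\item If $p_S(i)$ is the last member of $W$, then $|W|$ is odd.
\item If the horizon of $W$ is less than $T_S(i)$, then $W$ is a union of pairs of the run on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Modify the run on $S$ so that $i$ always stays free. A unit $u$ that is free at time $c_{iu}$ is then removed, and we say it is \emph{absorbed}. Let $t_u\le c_{iu}$ be the time at which $u$ is paired or absorbed. The modified and ordinary runs agree up to the first absorption, which occurs at time $T_S(i)$. We claim that a nonempty $W\subseteq S-i$ with $t=\max_{l\in W}c_{il}$ is a suitor set if and only if
\begin{enumerate}[(i)]
\item every unit absorbed by time $t$ belongs to $W$, and
\item $c_{lu}>\min\{t_u,c_{li}\}$ for all $l\in W$ and $u\in S-W-i$.
\end{enumerate}

Put $S'=S-W$, and suppose $W$ is a suitor set. By \eqref{eq:drawn}, $T_{S'}(i)>t$. Suppose the modified run accepts a pair $\{l,u\}$ with $l\in W$ and $u\in S'-i$, and take the first one. Then $c_{lu}<c_{li}\le t$. Until that time the units of $S'-i$ behave as in the ordinary run on $S'$, so $T_{S'}(u)>c_{lu}$. This contradicts \eqref{eq:drawn}. The units of $S'-i$ therefore behave as in the ordinary run on $S'$ up to time $t$. This gives (i), and also
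\begin{equation}\label{eq:times}
\min\{t_u,t\}=\min\{T_{S'}(u),t\}\qquad(u\in S'-i).
\end{equation}
Now (ii) follows from \eqref{eq:drawn}.

Conversely, (ii) rules out an accepted pair $\{l,u\}$ as above, since it would have $c_{lu}=t_u<c_{li}$. So the units of $S'-i$ behave as in the modified run on $S'$. By (i), $T_{S'}(i)>t$, so \eqref{eq:times} holds. Then (ii) gives \eqref{eq:drawn} in $S'$ for each $l\in W$. This proves the claim.

For (a), the union inherits (i) from the set with the larger horizon, and (ii) from both sets. For (b) and (c), note that by (ii) each member of $W$ is, by time $t$, either absorbed or paired within $W$. In case (b) exactly one member is absorbed. In case (c) none is.
\end{proof}

\begin{lemma}\label{lem:count}
For each unit $i$ and each $m\ge1$:
\begin{enumerate}[\rm(a)]
\item the expected number of sets of $m$ candidates for $i$ is at most $(\delta/\beta)^m$;
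\item if $m$ is even, the expected number of such sets with last member $p(i)$ is at most $(\delta/\beta)^ms_n(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on everything but the labels, and fix a set $W$ of $m$ units other than $i$. Let $\mathcal A_W$ be the event that all members of $W$ are candidates for $i$. Let $\mathcal A_W'$ be the event that $i\in B$ and $W$ is a marked suitor set for $i$ in $B$ with horizon less than $\kappa_i(B-W)$. The two events impose the same condition on the labels outside $W$. On $W$, the first requires reserve labels and the second requires marks. Hence $P(\mathcal A_W)=(\delta/\beta)^mP(\mathcal A_W')$.

Suppose $\mathcal A_W'$ and $\mathcal A_{W'}'$ both occur, where $|W'|=m$ and the horizon of $W$ is at most that of $W'$. If $W\ne W'$, then by Lemma \ref{lem:suitor}(a), $W-W'$ is a marked suitor set for $i$ in $B-W'$. Its horizon is less than $\kappa_i(B-W')$, which is impossible. The events $\mathcal A_W'$ are therefore disjoint, and summing over $W$ gives (a).

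If $m$ is even and the last member of $W$ is $p(i)$, then $\mathcal A_W'$ implies $p_B(i)\ne p(i)$, by Lemma \ref{lem:suitor}(b). Sum over these $W$, take expectations, and use $P\{i\in B,\ p_B(i)\ne p(i)\}\le s_n(\delta)$.
\end{proof}

\begin{lemma}\label{lem:loss}
Let $B$ consist of $M\ge2$ i.i.d.\ units, each marked independently with probability $\beta'$. Let $l$ be a further unit from the same distribution. The probability that $l$ is drawn in $B$ to some $i$ with $c_{il}>\kappa_i(B)$ is at most $6\beta'$.
\end{lemma}

\begin{proof}
Let $i,l$ be distinct units of a set $S$, let $W\subseteq S-i-l$, and put $S'=S-W-l$. Call $(i,l,W)$ \emph{admissible} in $S$ if
\begin{enumerate}[(i)]
\item $l$ is drawn to $i$ in $S'$ and $c_{il}<\kappa_i(S')$, and
\item each $z\in W$ is marked, is drawn to $i$ in $S'$, and has $c_{iz}<c_{il}$.
\end{enumerate}
For given $(i,l)$ there is at most one admissible $W$. Indeed, if $W$ and $W'$ were admissible with $W-W'$ nonempty, Lemma \ref{lem:suitor}(a) in $S-l$ would contradict (i) for $W'$.

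Run the greedy algorithm on $W+i+l$ until just before time $c_{il}$, letting both $i$ and $l$ absorb units as in the proof of Lemma \ref{lem:suitor}. The \emph{score} is the number of members of $W$ absorbed. All members of $W$ are paired or absorbed in this run, so the score has the parity of $|W|$. Adding or removing one member changes the score by at most one. This follows from the proof of Lemma \ref{lem:basic}(c), since the two runs merge once the discrepant unit is absorbed. By parity, the change is exactly one.

\emph{Step 1: few triples have score one.} Let $(i,l,W)$ be admissible, and consider the ordinary run on $S$ while $i$ and $l$ are both free. It accepts no pair between $W+i+l$ and $S'-i$, because the first such pair would contradict \eqref{eq:drawn} in $S'$. So on $W+i+l$ it agrees with the scoring run up to the first absorption.

If the score is zero, it follows that $p_S(i)=l$. If the score is one, the absorbed unit $z$ is marked and $p_S(z)\in\{i,l\}$. Moreover $(i,l,W-z)$ is admissible in $S-z$ with score zero, so $p_{S-z}(i)=l$. Thus $z$ determines $\{i,l\}$. The number of admissible triples with score one is therefore at most twice the number of marked units. Let $\alpha_k$ be the probability that a fixed ordered pair $(i,l)$ in an i.i.d.\ sample of size $k$ belongs to such a triple. By exchangeability,
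\begin{equation}\label{eq:alpha}
\alpha_k\le2\beta'/(k-1).
\end{equation}

\emph{Step 2: the event in the lemma yields a triple with score zero.} On that event, choose a marked suitor set $W$ for $i$ in $B$ with horizon below $c_{il}$, maximal under inclusion. Since $c_{il}<T_B(i)$, Lemma \ref{lem:suitor}(c) shows that $W$ is a union of pairs. By Lemma \ref{lem:basic}(a)--(b), $l$ is still drawn to $i$ in $B-W$.

Suppose $B-W$ contained a marked suitor set $W'$ for $i$ with horizon below $c_{il}$. It too would be a union of pairs, so the members of $W$ would still be drawn to $i$ in $B-W-W'$. Then $W+W'$ would contradict maximality. Hence $(i,l,W)$ is admissible in $B+l$. Its score is zero, because in the run on $B+l$ the members of $W$ pair among themselves while $i$ and $l$ stay free. Also $|W|\ge2$.

\emph{Step 3: comparison.} Fix $m\ge2$. Condition on a set $S'\ni i$ of $M-m$ units and on $l$, and suppose (i) holds. Let $h$ be the probability that a new unit satisfies (ii). Let $f_k(x)$ be the probability that $k$ new units all satisfy (ii) and have score $x$. Since one unit changes the score by exactly one,
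\[
hf_{m-1}(1)\ge f_m(0),\qquad f_{m+1}(1)\ge hf_m(0).
\]
If $h>0$, it follows that
\[
\binom{M-2}{m-1}f_{m-1}(1)+\binom M{m+1}f_{m+1}(1)\ge\binom{M-1}mf_m(0)\Big\{\frac m{(M-1)h}+\frac{Mh}{m+1}\Big\}\ge\binom{M-1}mf_m(0),
\]
because the two terms in braces have product at least $2/3$. If $h=0$, the outer inequality is trivial.

Multiply by the indicator of (i), take expectations, and sum over $m$. By Step 2 and a union bound, the probability in the lemma is at most $M$ times the sum on the right. The two sums on the left concern samples of sizes $M$ and $M+2$. By uniqueness of $W$, they are at most $\alpha_M$ and $\alpha_{M+2}$. Finally, \eqref{eq:alpha} gives $M(\alpha_M+\alpha_{M+2})\le6\beta'$.
\end{proof}

\begin{lemma}\label{lem:cell}
Let $S$ consist of $M$ i.i.d.\ units. Let $q_u$ be the probability, given $S$, that a new unit from the same distribution is drawn to $u$. Then $E\sum_uq_u^2\le4/(M+1)$.
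\end{lemma}

\begin{proof}
The left side is twice the probability that two new units $k,l$ are drawn to the same $u$ in $S$, with $c_{ul}<c_{uk}$. On this event $p_{S+k}(k)=u$, and by Lemma \ref{lem:basic}(a), $l$ is drawn in $S+k$ to $k$ or to the partner of $k$. The units of $S+k$ are exchangeable, so each of these two events has probability at most $1/(M+1)$.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $d\ge2$. Consider finitely many open balls in $\mathbf R^d$ with centers $x_u$ and radii $T_u\in(0,\infty]$, such that $\|x_u-x_v\|\ge\min\{T_u,T_v\}$ for $u\ne v$. Let $\Omega_u$ be the set of $z$ for which $x_u$ is the nearest center among the balls containing $z$. Let $f$ be a continuously differentiable density with $\int\|\nabla f\|\le L$. Then, for $0<t_0<t_1$ and $h>0$,
\[
\sum_u\int_{\Omega_u}I\{t_0\le\|z-x_u\|\le t_1,\ T_u-\|z-x_u\|\le h\}f(z)\,dz\le4h\Big(\frac d{t_0}+L\Big)\Big(1+\log\frac{t_1}{t_0}\Big).
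\]
\end{lemma}

\begin{proof}
Let $\Phi=1+\log(t_1/t_0)$. Suppose first that all radii lie in $[t_0,t_1]$. Define
\[
\Sigma_u=\{z:\|z-x_u\|=T_u,\ \|z-x_v\|\ge\min\{T_u,T_v\}\text{ for all }v\ne u\}.
\]
Writing $\mathcal H$ for surface measure, we show that
\begin{equation}\label{eq:area}
\sum_u\int_{\Sigma_u}f\,d\mathcal H\le4(d/t_0+L)\Phi .
\end{equation}
Let $\phi(t)=\Phi t/t_0$ on $[0,t_0]$ and $\phi(t)=1+\log(t_1/t)$ on $[t_0,t_1]$. Define a vector field by
\[
\mathbf v(z)=\phi(\|z-x_u\|)\frac{z-x_u}{\|z-x_u\|}\qquad(z\in\Omega_u),
\]
and $\mathbf v=0$ outside the balls. On each $\Omega_u$ it is Lipschitz, with $\|\mathbf v\|\le\Phi$ and $\operatorname{div}\mathbf v\le d\Phi/t_0$. Hence
\[
\sum_u\int_{\Omega_u}\operatorname{div}(f\mathbf v)\le(d/t_0+L)\Phi .
\]
The boundaries of the $\Omega_u$ lie in finitely many spheres and hyperplanes, any two of which meet in an $\mathcal H$-null set. By the divergence theorem, the left side is the integral over these boundaries of $f$ times the \emph{jump}, by which we mean the sum of the outward normal components of $\mathbf v$ from the two sides. There are two kinds of boundary.

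On a bisector between $\Omega_u$ and $\Omega_v$, at distance $t$ from both centers, the jump is $\phi(t)\|x_u-x_v\|/t\ge0$.

The remaining boundaries are, up to null sets, the $\Sigma_u$. If no ball covers the outer side at $z\in\Sigma_u$, the jump is $\phi(T_u)\ge1$. Otherwise the outer side lies in some $\Omega_v$, with $T_u<t:=\|z-x_v\|<T_v$. The jump is then $\phi(T_u)-\phi(t)\cos\vartheta$, where $\vartheta$ is the angle between $z-x_u$ and $z-x_v$. Since $\|x_u-x_v\|\ge T_u$, the law of cosines gives $\cos\vartheta\le t/(2T_u)$. If $t\le\frac32T_u$, the jump is at least $\phi(T_u)/4\ge1/4$. If $t>\frac32T_u$, it is at least $\phi(T_u)-\phi(t)\ge\log\frac32>1/4$. This proves \eqref{eq:area}.

Now allow general radii. For $s\in(0,h]$, replace each $T_v$ by $\min\{T_v-s,t_1\}$, and discard the balls whose new radius is below $t_0$. The separation condition persists, so \eqref{eq:area} holds for the resulting sets $\Sigma_u^s$. A point $z\in\Omega_u$ with $\|z-x_u\|=T_u-s\in[t_0,t_1]$ satisfies $\|z-x_v\|\ge\min\{T_v,\|z-x_u\|\}$ for all $v$. It therefore belongs to $\Sigma_u^s$. In polar coordinates about each center, the sum in the lemma is at most $\int_0^h\sum_u\int_{\Sigma_u^s}f\,d\mathcal H\,ds$, and \eqref{eq:area} completes the proof.
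\end{proof}

\end{document}
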